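# Case-deletion importance sampling: The number of refits needed for central limit theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the importance sampling weights for a case deletion have infinite variance, the usual remedy is to refit the model without the offending cases. We ask how many case-deleted posteriors must be sampled so that every deletion of at most $m$ cases obeys a central limit theorem. For the Bayesian linear model with $k$ regressors, the worst-case number is bounded independently of the sample size. It equals $\binom{k+m}{m}$ up to a factor $C^{\min(k,m)}\log(2+m/k)$, and it equals $\binom{k+m}{m}$ exactly if only slightly more than one moment of the weights is required. With $28^m\binom{k+m}{m}$ refits, every deletion can be reached from a single refit by ordinary case-deletion weights of finite variance. For logistic regression with a double-exponential prior, the worst-case number grows with the sample size $n$ at the exact rate $n^{\min(m,\lfloor k/2\rfloor)}$.

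## 1. Introduction

A Bayesian study of case influence involves many posterior distributions, one for each set of cases that might be dropped. Importance sampling offers access to all of them from a single simulation. Its accuracy depends on the weights, and the usual central limit theorem (CLT) requires their variance to be finite [8, 17].

For the linear model, [14] determines when the deletion of one case gives weights of finite variance. Epifani, MacEachern and Peruggia [7] extend this to groups of cases, to moments of any order, and to nonlinear and logistic regression. In their Example 6.1 they screen all 138,415 triples of cases in a data set. They close that example by proposing, when a CLT fails, to sample from a mixture of the full posterior and the case-deleted posteriors responsible for the failure.

Taken together, the screening and the remedy raise a question. A single high-leverage case spoils every deletion that contains it, so the number of failures among deletions of $m$ cases out of $n$ can be of order $n^{m-1}$. One refit may repair many failures, but it may also unmask new influential cases. How many refits are needed before every deletion has a CLT?

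To our knowledge this question has not been studied. The procedure of [20] refits once for each flagged deletion. In [16] it is proved that the mixture of all $n$ leave-one-out posteriors gives finite variances, and [19] rebalances that mixture. The analogous mixture for our problem has $\binom nm$ components. Sequential methods [10] instead follow a separate path to each deleted group. The closest quantitative results we know concern coresets for regression with $m$ outliers; see [12] and Section 7.3 of [21]. These reduce the data to roughly $km$ rows. They count rows rather than subsets, and enumerating the $m$-subsets of $km$ rows yields at least $k^m$ sets.

We show that the answer for the linear model is essentially $\binom{k+m}{m}$. Thus it is of order $k^m$ for fixed $m$, it is $e^{\Theta(k)}$ for $m=k$, and it lies between the orders $m^k$ and $m^k\log m$ for fixed $k$. The upper bounds require no conditions on leverages or residuals. For logistic regression we show that no bound free of $n$ is possible, and we find the exact order of growth.

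Section 2 defines the problem and reduces it, for the linear model, to a comparison of sums of squares. Sections 3 and 4 treat the linear and logistic models. Section 5 states the resulting CLTs and gives two examples, and Section 6 describes what remains open. All proofs are in the appendix.

## 2. Notation and preliminary results

Fix $m\ge1$ and $r>1$. For $I\subseteq\{1,\dots,n\}$, let $q_{\setminus I}(s)$ be the prior density of the parameter $s$ times the likelihood of the cases outside $I$. Let $p_{\setminus I}$ be the corresponding posterior density.

A *list* is a nonempty family $\mathcal L$ of sets of at most $m$ cases. Each member stands for one refit, and the empty set stands for the full posterior. We sample from the density proportional to $q_{\mathcal L}=\sum_{J\in\mathcal L}q_{\setminus J}$ and reach $p_{\setminus I}$ through the weight function $q_{\setminus I}/q_{\mathcal L}$. This function has a finite $r$th moment if and only if

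$$\int q_{\setminus I}^{\,r}(s)\,q_{\mathcal L}^{\,1-r}(s)\,ds<\infty. \tag{2.1}$$

Any other positive mixing proportions lead to the same condition.

**Definition 2.1.** A list $\mathcal L$ is *$r$-adequate* if (2.1) holds for every $I$ with $|I|\le m$.

**Definition 2.2.** A list $\mathcal L$ is *strongly $r$-adequate* if every $I$ with $|I|\le m$ contains a set $J\in\mathcal L$ such that (2.1) holds with $\{J\}$ in place of $\mathcal L$.

A strongly adequate list is adequate, and it can be used without forming a mixture. One samples from $p_{\setminus J}$ and deletes the remaining cases $I\setminus J$ with the weights studied in [7].

In the linear model, the $y_j$ are independent $N(x_j^T\theta,\sigma^2)$ variables, with $\theta\in\mathbb R^k$ and $k\ge1$. We allow either of the priors in Theorem 3.1 of [7].

- **(P1)** $\theta$ has a proper density with full support, and $\sigma^2$ is independent of $\theta$ with density proportional to $(\sigma^2)^{-\alpha-1}\exp\{-1/(\beta\sigma^2)\}$, where $\alpha,\beta>0$.
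- **(P2)** $\pi(\theta,\sigma^2)\propto1/\sigma^2$. In this case we set $2/\beta=0$.

Put $d=k+1$ and $a_j=(x_j^T,-y_j)^T\in\mathbb R^d$. Throughout, we assume the sample size condition $n>rm+k$, which implies $n\ge m+d$. Under (P2) we also assume that any $n-m$ of the $a_j$ span $\mathbb R^d$, so that the case-deleted posteriors are proper. Define

$$Q_{\setminus I}(u)=\sum_{j\notin I}(a_j^Tu)^2,\qquad u\in\mathbb R^d .$$

At $u=(\theta^T,1)^T$ this is the retained sum of squared errors, which we denote by $S_{\setminus I}(\theta)$.

**Lemma 2.1.** *Let $\mathcal L$ be a list for the linear model and let $|I|\le m$.*

*(i) If $(r-1)\epsilon<1$ and*

$$\min_{J\in\mathcal L}Q_{\setminus J}(u)\le(1+\epsilon)\,Q_{\setminus I}(u)\quad\text{for all }u\in\mathbb R^d, \tag{2.2}$$

*then (2.1) holds.*

*(ii) If $rS_{\setminus I}(\theta)+2/\beta<(r-1)\min_{J\in\mathcal L}S_{\setminus J}(\theta)$ for some $\theta$, then (2.1) fails.*

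## 3. A Bayesian linear model

Fix a prior of type (P1) or (P2). Let $N_r(k,m)$ be the least number $N$ such that every data set satisfying the assumptions of Section 2, whatever its size $n$, has an $r$-adequate list with at most $N$ members. Our main result is the following.

**Theorem 3.1.** *For every $r>1$ there is a constant $C_r$, depending only on $r$, such that for all $k,m\ge1$,*

$$\binom{k+m}{m}\ \le\ N_r(k,m)\ \le\ C_r^{\min(k,m)}\,\log\Big(2+\frac mk\Big)\binom{k+m}{m}.$$

*Remark* 3.1. A finite variance can also be forced by adding a heavy-tailed component, such as a proper prior, to the proposal [11]. This does not remove the cost expressed by the lower bound. We show in the appendix that, under (P2), there are data for which every proposal density gives some deletion a normalized weight with second moment at least $(1-o(1))\binom{k+m}{m}$.

The upper bound rests on two different arguments. The first covers $m\le k$ and yields the stronger form of adequacy.

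**Theorem 3.2.** *For all $k,m\ge1$, every data set has a strongly $r$-adequate list with at most $(7r+14)^m\binom{k+m}{m}$ members.*

*Remark* 3.2. For $m=1$, the reason is that the hat matrix of $[X,y]$ has trace at most $k+1$, so few cases can have large leverage. The proof builds a hat matrix whose rows are indexed by sets of $t$ cases and whose trace is at most $\binom{k+t}{t}$. It then shows that every deletion can be reached from a subset with large leverage in this sense.

A factor exponential in $m$ is unavoidable for strong adequacy, as Example 5.2 shows. For $m\ge k$ we therefore use the freedom of a mixture, in which different components may serve different regions of the parameter space. Let

$$\mathrm{LTS}(u)=\min_{|I|\le m}Q_{\setminus I}(u)$$

be the least trimmed squares criterion [15]. By Lemma 2.1, it suffices to approximate this criterion uniformly using few subsets.

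**Theorem 3.3.** *Let $m\ge k$ and $0<\epsilon\le1$. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that every data set has a list $\mathcal L$ with*

$$|\mathcal L|\le C_\epsilon^{\,k}\log\Big(2+\frac mk\Big)\binom{k+m}{m}
\qquad\text{and}\qquad
\min_{J\in\mathcal L}Q_{\setminus J}\le(1+\epsilon)\,\mathrm{LTS}\ \text{ on }\mathbb R^d.$$

*Remark* 3.3. The slack $\epsilon$ is essential. Take $k=m=1$ and let the $a_j$ be distinct unit vectors in an open half-plane. Each case has the strictly largest value of $(a_j^Tu)^2$ for some $u$, so $n$ subsets are needed when $\epsilon=0$.

When $r$ is close to one, the lower bound of Theorem 3.1 is attained by an explicit list.

**Theorem 3.4.** *If $1<r\le1+1/(4^{k+1}m)$, then $N_r(k,m)=\binom{k+m}{m}$.*

*Remark* 3.4. In [7], influence is measured by the moment index, the supremum of the orders of the finite moments of the weight. Theorems 3.1 and 3.4 identify an exact threshold for this index. With $\binom{k+m}{m}$ refits, all moment indices can be kept above $1$ by a margin that does not depend on the data. With one refit fewer, no such margin exists.

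## 4. Bayesian logistic regression

Now let the $y_j$ be independent Bernoulli variables with log odds $x_j^T\theta$. As in Theorem 5.1 of [7], take the prior density proportional to $\exp(-\tau\|\theta\|_1)$, with $\tau>0$. Let $N_r^{\rm logit}(n,k,m)$ be the largest, over all data sets with $n$ cases, of the minimal size of an $r$-adequate list.

**Theorem 4.1.** *Fix $k\ge2$, $m\ge1$ and $r>1$, and put $\mu=\min(m,\lfloor k/2\rfloor)$. There is a constant $C_{k,m}$ such that, for all $n>k+m$,*

$$\lfloor n/\mu\rfloor^{\mu}\Big/\binom m\mu\ \le\ N_r^{\rm logit}(n,k,m)\ \le\ C_{k,m}\,n^{\mu}.$$

In particular, with only two regressors there are data for which all $n$ leave-one-out posteriors are needed, so the mixture of [16] cannot in general be thinned. In the linear model with two regressors, a bounded number of components always suffices.

The difference arises because the logistic loss is one-sided: a case contributes almost nothing on an entire half-space of parameter values. The upper bound in Theorem 4.1 is a direct application of a theorem of Clarkson and Shor [5]. The lower bound uses covariates of very different magnitudes. It also depends on the tails of the prior, since under a normal prior the full posterior alone is adequate, by Corollary 5.2 of [7].

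## 5. Central limit theorems

Let $s_1,\dots,s_M$ be an i.i.d. sample from the density proportional to $q_{\mathcal L}$, or a uniformly ergodic Markov chain with this invariant density. With $w=q_{\setminus I}/q_{\mathcal L}$, the estimator of $\mathrm E_{p_{\setminus I}}[g(s)]$ is

$$\hat{\mathrm E}_{p_{\setminus I}}[g(s)]=\sum_{i=1}^Mw(s_i)g(s_i)\Big/\sum_{i=1}^Mw(s_i).$$

**Corollary 5.1.** *Let $\mathcal L$ be $r$-adequate with $r\ge2$, and let $|I|\le m$. The estimator obeys a CLT at rate $M^{1/2}$ if $g$ is bounded, or if $r>2$ and $g$ has a finite moment of order $2(r-1)/(r-2)$ under $p_{\setminus I}$. Conversely, if $\mathcal L$ is not $2$-adequate and the sample is i.i.d., then for some $I$ with $|I|\le m$ the average of the weights obeys no CLT at this rate.*

### 5.1. Examples

**Example 5.1.** Suppose that one case in a linear model has leverage greater than $1/2$. By Theorem 3.1 of [7], all $\binom{n-1}{m-1}$ deletions of size $m$ containing it have weights of infinite variance under the full posterior. For $m\ge2$, refitting at every failure therefore takes a number of fits that grows with $n$. Theorem 3.2 shows that $28^m\binom{k+m}{m}$ fits repair these failures and all others, for every $n$.

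**Example 5.2.** Mixtures can be exponentially more economical than single refits. Take $k=1$, $r=2$, $m\ge7$ and $t=\lfloor m/7\rfloor$. To any data set satisfying our assumptions, add $m+t$ cases with $(x_j,y_j)=(T,0)$, where $T$ is large.

Let $I$ consist of $m$ of the added cases and let $J\subseteq I$. Then

$$2S_{\setminus I}(1)-S_{\setminus J}(1)=T^2(t-|I\setminus J|)+O(1).$$

By Lemma 2.1(ii), the refit $J$ can serve $I$ only if $|I\setminus J|\le t$. Each $J$ therefore serves at most $\binom{2t}t\le4^t$ of the $\binom{m+t}t\ge8^t$ choices of $I$. A strongly $2$-adequate list must have at least $2^{\lfloor m/7\rfloor}$ members, whereas Theorem 3.1 gives $N_2(1,m)=O(m\log m)$.

## 6. Conclusions

In the linear model, the number of refits needed to restore all CLTs is controlled by the number of regressors and the number of deleted cases. In logistic regression it can grow polynomially with the sample size.

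Three limitations remain. First, Theorem 3.1 determines $\log N_r(k,m)$ up to a constant factor, uniformly in $k$ and $m$, but we do not know the exact value of $N_2(k,m)$ or whether the logarithm in the upper bound is necessary. Second, the results concern the existence of moments rather than their size, and the constants are too large to guide a small analysis. Third, we give no fast construction of the lists in Theorems 3.2 and 3.3. When all deletions can be screened, as in [7], the conditions of that paper can be applied to each candidate refit and a list chosen greedily before any simulation is run.

## Appendix

### Proof of Lemma 2.1

**Part (i)** For each $\theta$, bound $q_{\mathcal L}$ from below by a component $q_{\setminus J}$ that minimizes $S_{\setminus J}(\theta)$. For this $J$, (2.2) gives $rS_{\setminus I}-(r-1)S_{\setminus J}\ge cS_{\setminus I}$, where $c=1-(r-1)\epsilon>0$. The integrand in (2.1) is thus at most a constant times

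$$\sum_{J\in\mathcal L}\sigma^{-n_J}\exp\{-cS_{\setminus I}(\theta)/(2\sigma^2)\}\,\pi(\theta,\sigma^2),\qquad n_J=n-r|I|+(r-1)|J|>k.$$

Under (P1) this is integrable, because $\sigma^{-n_J}$ has a finite prior mean.

Under (P2), integrating a summand over $\theta$ leaves a multiple of $\sigma^{k-n_J-2}\exp\{-cS_{\min}/(2\sigma^2)\}$, where $S_{\min}=\min_\theta S_{\setminus I}(\theta)>0$. This is integrable with respect to $\sigma^2$.

**Part (ii)** The strict inequality holds with a uniform margin on a neighborhood of $\theta$, and that neighborhood has positive prior mass. There, for $\sigma\le1$, the integrand is at least a constant times the prior density of $\theta$, a power of $\sigma$, and $e^{c'/\sigma^2}$, for some $c'>0$. The integral diverges at $\sigma=0$. □

### A reduction to general position

The proofs of Theorems 3.2 and 3.3 establish non-strict inequalities between the forms $Q_{\setminus J}$ and $Q_{\setminus I}$. For fixed $n$ there are finitely many lists, and these inequalities survive limits of the vectors $a_j$. By perturbing the data and passing to a subsequence, we may therefore assume in those two proofs that any $d$ of the $a_j$ are linearly independent. Then $Q_{\setminus I}$ is positive definite whenever $|I|\le m$.

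### Proof of Theorem 3.2

**Step 1: choosing the refit.** This step is a Grothendieck–Pietsch type factorization; compare [18]. Given $I$ with $|I|\le m$, put $A=\sum_{j\notin I}a_ja_j^T$ and maximize

$$F(V)=\sum_{i\in I}\min(1,a_i^TVa_i)-r^{-1}\operatorname{tr}(AV)$$

over positive semidefinite matrices $V$. A maximizer $V$ exists because $A$ is positive definite. Since $F(V)\ge F(0)=0$, we have $\operatorname{tr}(AV)\le rm$. Define

$$J=\{i\in I:\ a_i^TVa_i\ge1\}.$$

For $u\in\mathbb R^d$, replace $V$ by $V+huu^T$ with $h>0$ small. The terms indexed by $J$ remain equal to $1$, and each term indexed by $I\setminus J$ increases by $h(a_i^Tu)^2$. Maximality gives

$$\sum_{i\in I\setminus J}(a_i^Tu)^2\le r^{-1}Q_{\setminus I}(u).$$

Hence $Q_{\setminus J}\le(1+1/r)Q_{\setminus I}$, and Lemma 2.1(i) applies to the list $\{J\}$. The sets $J$ obtained in this way form a strongly $r$-adequate list. With $\lambda=r+1$, each of them satisfies

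$$a_i^TVa_i\ge1\quad(i\in J),\qquad\sum_{j\notin J}a_j^TVa_j\le(1+1/r)\operatorname{tr}(AV)\le\lambda m. \tag{A.1}$$

**Step 2: a hat matrix for sets of cases.** We use a dimension count, in the spirit of Lovász's proof [13] of the two families theorem [1]. Fix $0\le t\le m$. For $v\in\mathbb C^d$, let $P(v)$ be the vector with coordinates

$$P_K(v)=\prod_{j\in K}a_j^Tv,\qquad |K|=t.$$

It is a linear function of the monomials of degree $t$ in $v$. The vectors $P(v)$ therefore span a space of dimension at most $\binom{k+t}t$. If $H$ is the orthogonal projection onto this space, then

$$\sum_{|K|=t}H_{KK}\le\binom{k+t}t,\qquad|P_K(v)|^2\le H_{KK}\|P(v)\|^2. \tag{A.2}$$

**Step 3: the chosen sets have large leverage.** Let $J$ satisfy (A.1) with $|J|=t$, and write $\rho_j=|a_j^Tv|^2$. Since $|J\setminus K|=|K\setminus J|$ when $|K|=t$,

$$\frac{\|P(v)\|^2}{|P_J(v)|^2}=\sum_{|K|=t}\ \prod_{i\in J\setminus K}\frac\lambda{\rho_i}\prod_{j\in K\setminus J}\frac{\rho_j}\lambda\ \le\ \prod_{i\in J}\Big(1+\frac\lambda{\rho_i}\Big)\exp\Big(\sum_{j\notin J}\frac{\rho_j}\lambda\Big).$$

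Take $v=V^{1/2}Z$, where $Z$ is a standard complex normal vector. Then $\rho_j$ is distributed as $(a_j^TVa_j)W$, with $W$ standard exponential. Since $-\mathrm E\log W=0.577\ldots<\log2$, Jensen's inequality gives

$$\mathrm E\log(1+\lambda/W)\le\log(1+\lambda)+\log2=\log(2r+4).$$

By (A.1), the expected logarithm of $\|P(v)\|^2/|P_J(v)|^2$ is at most $t\log(2r+4)+m$. It follows from (A.2) that

$$H_{JJ}\ge e^{-m}(2r+4)^{-t}.$$

The trace bound in (A.2) now shows that the number of chosen sets is at most

$$e^m\sum_{t=0}^m(2r+4)^t\binom{k+t}t\le\frac65\,e^m(2r+4)^m\binom{k+m}m\le(7r+14)^m\binom{k+m}m.\qquad\square$$

### Two lemmas on volume

The proof of Theorem 3.3 is a packing argument in $\mathbb C^d$. Let

$$\chi(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}},\qquad\chi(a,\infty)=\frac1{\sqrt{1+|a|^2}},$$

be the chordal metric on $\mathbb C\cup\{\infty\}$. For $v,w\in\mathbb C^d$, let $D_\infty(v,w)$ and $D_2(v,w)$ be the maximum norm and the Euclidean norm of the vector $(\chi(a_j^Tv,a_j^Tw))_{j\le n}$. Both are metrics. Define

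$$\ell(v)=\sum_j\frac{|a_j^Tv|^2}{1+|a_j^Tv|^2},\qquad G(v)=\sum_j\frac{a_ja_j^T}{(1+|a_j^Tv|^2)^2},\qquad\nu(dv)=\pi^{-d}\det G(v)\,dv.$$

The function $\ell$ is a smoothed count of the large residuals. The first lemma bounds its distribution under $\nu$ independently of the data. It is an instance of the Duistermaat–Heckman phenomenon [6], and we prove it directly.

**Lemma A.1.** *For every Borel function $h\ge0$,*

$$\int h(\ell(v))\,\nu(dv)\le\int_0^\infty h(t)\,\frac{t^k}{k!}\,dt.$$

*In particular, since $\ell\le n$, the measure $\nu$ is finite.*

*Proof.* For $\kappa>0$, put $\phi(v)=\sum_j\log(1+|a_j^Tv|^2)+\kappa\|v\|^2$. Write $\partial_p=\partial/\partial v_p$ and $\bar\partial_q=\partial/\partial\bar v_q$. Define $\tilde G_{pq}=\partial_p\bar\partial_q\phi$ and $\tilde\ell=\sum_pv_p\partial_p\phi$. Then

$$\tilde G=G+\kappa\mathbf I,\qquad\tilde\ell=\ell+\kappa\|v\|^2,\qquad\bar\partial_q\tilde\ell=\sum_pv_p\tilde G_{pq}.$$

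The matrix $\tilde G$ is the Jacobian of $(\partial_p\phi)_p$ with respect to the $\bar\partial_q$. Its cofactors therefore satisfy Piola's identity $\sum_q\bar\partial_qC_{pq}=0$. Consequently

$$\sum_{p,q}\bar\partial_q(C_{pq}\,\partial_p\phi)=d\cdot\det\tilde G,\qquad\sum_{p,q}C_{pq}\,\partial_p\phi\,\bar\partial_q\tilde\ell=\tilde\ell\det\tilde G.$$

Let $h\ge0$ be smooth with compact support. Integration by parts gives

$$\int\big[d\cdot h(\tilde\ell)+\tilde\ell\,h'(\tilde\ell)\big]\det\tilde G\,dv=0.$$

Applying this to the functions $t\mapsto h(bt)$ shows that $b^d\int h(b\tilde\ell)\det\tilde G\,dv$ does not depend on $b>0$. Replace $v$ by $v/\sqrt b$ and let $b\to\infty$. Dominated convergence applies because $\tilde\ell\ge\kappa\|v\|^2$ and $\det\tilde G\le\det\tilde G(0)$. Thus

$$\int h(\tilde\ell)\det\tilde G\,dv=\int h(v^*\tilde G(0)v)\det\tilde G(0)\,dv=\pi^d\int_0^\infty h(t)\frac{t^k}{k!}\,dt.$$

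Fatou's lemma, as $\kappa\to0$, gives the stated inequality for these $h$. Regularity of the measures extends it to all Borel $h\ge0$. □

The second lemma gives a lower bound on local mass. It uses Lelong's inequality ([3], Section 15): a closed analytic subset of $\mathbb C^N$ of pure dimension $d$ that contains the origin has $2d$-dimensional volume at least $\pi^dR^{2d}/d!$ in the ball of radius $R$ about the origin. The use of this inequality to count separated points goes back to Gromov [9]. Applied directly, it would lose a factor $d!$ here, and the embedding below avoids that loss.

**Lemma A.2.** *For every $w\in\mathbb C^d$ and $0<\eta\le1$,*

$$\int_{D_\infty(v,w)<\eta}\exp\{-D_2(v,w)^2/\eta^2\}\,\nu(dv)\ge(\eta^2/5)^d.$$

*Proof.* Define

$$f_j(v)=\frac1\eta\cdot\frac{a_j^Tv-a_j^Tw}{1+\overline{a_j^Tw}\;a_j^Tv}.$$

Let $f_j'$ denote the derivative with respect to the scalar $a_j^Tv$. Direct calculation gives

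$$\chi(a_j^Tv,a_j^Tw)\le\eta|f_j|,\qquad|f_j'|=\frac{1+\eta^2|f_j|^2}{\eta\,(1+|a_j^Tv|^2)}. \tag{A.3}$$

Fix an integer $L\ge1$, put $\psi(x)=\sum_{p=1}^Lx^p/p$, and consider the rational map

$$\Phi(v)=\big(\sqrt{5/p}\;f_j(v)^p\big)_{1\le j\le n,\ 1\le p\le L}.$$

It is injective because the $a_j$ span $\mathbb R^d$. Moreover $\Phi(w)=0$ and $\|\Phi\|^2=5\Psi$, where $\Psi=\sum_j\psi(|f_j|^2)$.

The closure of the image of $\Phi$ is an irreducible algebraic variety of dimension $d$. It differs from the image by a set of lower dimension. Integrating Lelong's inequality against $2Re^{-R^2}dR$ yields

$$\int e^{-5\Psi}\det(D\Phi^*D\Phi)\,dv\ge\pi^d. \tag{A.4}$$

By (A.3),

$$D\Phi^*D\Phi=\frac5{\eta^2}\sum_j\Big(\sum_{p=1}^Lp|f_j|^{2p-2}\Big)(1+\eta^2|f_j|^2)^2\frac{a_ja_j^T}{(1+|a_j^Tv|^2)^2}.$$

The Taylor coefficients of $e^{2\psi(x)}$ are nonnegative, and they agree with those of $(1-x)^{-2}$ up to degree $L$. Hence $\sum_{p\le L}px^{p-1}\le e^{2\psi(x)}$ for all $x\ge0$. Also $1+\eta^2x\le e^{\psi(x)}$. In each term of the Cauchy–Binet expansion an index $j$ occurs at most once, so

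$$\det(D\Phi^*D\Phi)\le(5/\eta^2)^d\,e^{4\Psi}\det G.$$

Together with (A.4), this gives $\int e^{-\Psi}d\nu\ge(\eta^2/5)^d$.

As $L\to\infty$, $e^{-\psi(x)}$ decreases to $(1-x)_+$, which is at most $e^{-x}\mathbf 1\{x<1\}$. Since $\nu$ is finite, we may pass to the limit. The first inequality in (A.3) completes the proof. □

### Proof of Theorem 3.3

**Step 1: normalization.** Put $\delta=\epsilon/3$, so that $(1+\delta)^2\le1+\epsilon$. For a nonzero $u\in\mathbb R^d$, write $\rho_j=(a_j^Tu)^2$. Let $I(u)$ index $m$ largest values among the $\rho_j$, and let $\rho_*$ be the largest remaining value. Thus $\mathrm{LTS}(u)=Q_{\setminus I(u)}(u)>0$.

By homogeneity it suffices to treat those $u$ for which

$$\max\{\rho_*,\ \delta\,\mathrm{LTS}(u)/m\}=1.$$

Let $U_1$ be the set of such $u$ with $\rho_*=1$. Let $U_2$ consist of the others, for which $\mathrm{LTS}(u)=m/\delta$.

Choose $0<\eta\le1/2$, depending only on $\epsilon$, so that whenever $\chi(a,b)<4\eta$,

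$$|b|\le1\ \Rightarrow\ |a|^2\le1+\delta,\qquad\qquad|b|\ge1\ \Rightarrow\ |a|^2\ge1/(1+\delta).$$

For $i=1,2$, let $\mathcal N_i$ be a maximal subset of $U_i$ whose points are at mutual $D_\infty$-distance at least $4\eta$. These sets are finite because a product of spheres is compact. Define

$$\mathcal L=\{I(u'):\ u'\in\mathcal N_1\cup\mathcal N_2\}.$$

**Step 2: approximation.** Given $u\in U_i$, choose $u'\in\mathcal N_i$ with $D_\infty(u,u')<4\eta$, and put $J=I(u')$. Then $\rho_j\le1+\delta$ for all $j\notin J$.

If $i=2$, this gives

$$Q_{\setminus J}(u)\le\mathrm{LTS}(u)+(1+\delta)m\le(1+\delta)^2\,\mathrm{LTS}(u).$$

If $i=1$, we also have $\rho_j\ge1/(1+\delta)$ for $j\in J$. Pairing the indices in $I(u)\setminus J$ with those in $J\setminus I(u)$ again gives $Q_{\setminus J}(u)\le(1+\delta)^2\,\mathrm{LTS}(u)$. It remains to bound $|\mathcal N_i|$.

**Step 3: the mass near one point.** Fix $u\in U_1\cup U_2$. Let $\omega_j=\infty$ for $j\in I(u)$ and $\omega_j=0$ otherwise, and put

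$$\gamma=\sum_j\chi(a_j^Tu,\omega_j)^2=\sum_{j\in I(u)}\frac1{1+\rho_j}+\sum_{j\notin I(u)}\frac{\rho_j}{1+\rho_j}.$$

We claim that

$$\frac12\le\gamma\le\frac{2m}\delta,\qquad\sum_j\frac{\rho_j}{(1+\rho_j)^2}\ge\frac\gamma8. \tag{A.5}$$

The bounds on $\gamma$ follow from $\mathrm{LTS}(u)/2\le\gamma\le m+\mathrm{LTS}(u)$ and $1\le\mathrm{LTS}(u)\le m/\delta$. On $U_1$, each term of the last sum is at least half the corresponding term of $\gamma$. On $U_2$, the sum is at least $\mathrm{LTS}(u)/4=m/(4\delta)$. This proves (A.5).

Let $\zeta$ range over the complex disc $|\zeta-1|\le\eta$, on which $1/2\le|\zeta|\le2$. The formula for $\chi$ and (A.5) give

$$D_\infty(\zeta u,u)\le\eta,\qquad\sum_j\chi(\zeta a_j^Tu,\omega_j)^2\le4\gamma,\qquad D_2(\zeta u,\zeta'u)^2\ge\frac{\gamma|\zeta-\zeta'|^2}{128}. \tag{A.6}$$

Fix $v\in\mathbb C^d$ and write $x=|\ell(v)-m|$. By the second inequality in (A.6),

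$$x\le\sum_j\chi(a_j^Tv,\omega_j)^2\le2D_2(v,\zeta u)^2+8\gamma.$$

Let $\zeta_0$ minimize $D_2(v,\zeta u)$ over the disc. The triangle inequality and the third inequality in (A.6) give

$$D_2(v,\zeta u)^2\ge\tfrac14D_2(\zeta u,\zeta_0u)^2\ge\gamma|\zeta-\zeta_0|^2/512.$$

Since $\eta^{-2}\ge2+\eta^{-2}/2$, the last two displays imply

$$\exp\{-D_2(v,\zeta u)^2/\eta^2\}\le e^{-(x-8\gamma)_+}\exp\Big\{-\frac{\gamma|\zeta-\zeta_0|^2}{1024\,\eta^2}\Big\}.$$

The average of the right side over the disc is at most $1024\,\gamma^{-1}e^{-(x-8\gamma)_+}$. Put $R=32m/\delta$. Treating the cases $x\le16\gamma$ and $x>16\gamma$ separately, and using (A.5), we find

$$\gamma^{-1}e^{-(x-8\gamma)_+}\le h(x):=\frac{18}{1+x}\mathbf 1\{x\le R\}+2e^{-x/2}.$$

The function $h$ does not depend on $u$. Now apply Lemma A.2 with $w=\zeta u$ and average over $\zeta$. By the first inequality in (A.6),

$$(\eta^2/5)^d\le1024\int_{D_\infty(v,u)<2\eta}h(|\ell(v)-m|)\,\nu(dv). \tag{A.7}$$

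**Step 4: counting.** The domains of integration in (A.7) are disjoint as $u$ ranges over $\mathcal N_i$. Summing over $u$ and applying Lemma A.1, we obtain

$$|\mathcal N_i|\,(\eta^2/5)^d\le1024\int_0^\infty h(|t-m|)\frac{t^k}{k!}\,dt\le\frac{1024}{k!}\Big[36(m+R)^k\log(1+R)+8(m+2k)^k\Big].$$

For the last term we used $\mathrm E(m+2W)^k\le(m+2k)^k$, where $W$ is standard exponential. Finally, $k\le m$, $d\le2k$, and

$$\frac{m^k}{k!}\le\binom{k+m}m,\qquad\log(1+R)\le\log\frac{32k}\delta+\log\Big(2+\frac mk\Big).$$

Since $\delta$ and $\eta$ depend only on $\epsilon$, the stated bound on $|\mathcal L|$ follows. □

### Proof of Theorem 3.1 and Remark 3.1

For $m\le k$, the upper bound follows from Theorem 3.2. For $m\ge k$, it follows from Theorem 3.3 with $\epsilon=1/r$ and Lemma 2.1(i).

For the lower bound, take $n>rm+k$ cases such that any $d$ of the $a_j$, and any $k$ of the $x_j$, are linearly independent. Multiply the first $k+m$ vectors $a_j$ by a large number $T$.

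Let $I$ consist of $m$ of these $k+m$ cases, and let $\theta_I$ fit the other $k$ exactly. Then $S_{\setminus I}(\theta_I)$ does not depend on $T$. By independence, each case in $I$ has a nonzero residual at $\theta_I$, proportional to $T$. Any $J\ne I$ with $|J|\le m$ misses some member of $I$, so $S_{\setminus J}(\theta_I)\ge cT^2$ for a constant $c>0$.

For large $T$, Lemma 2.1(ii) shows that every $r$-adequate list contains $I$. There are $N=\binom{k+m}m$ such sets, which proves the lower bound.

For Remark 3.1, use the same data under (P2). Under $p_{\setminus I}$, the parameter $\theta$ has a multivariate $t$ distribution with fixed degrees of freedom. As $T\to\infty$, its center tends to $\theta_I$ and its scale matrix tends to zero. The points $\theta_I$ are distinct, so there are disjoint events $B_I$ with $p_{\setminus I}(B_I)\to1$. Any proposal density $q$ gives one of these events probability at most $1/N$. For that $I$, the Cauchy–Schwarz inequality yields

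$$\int p_{\setminus I}^2/q\ \ge\ N\,p_{\setminus I}(B_I)^2=(1-o(1))N.\qquad\square$$

### Proof of Theorem 3.4

We use pivoted orthogonalization [2], and the count parallels Clarkson's count of local minima in arrangements [4].

Let $m_1,\dots,m_d$ be nonnegative integers with sum $m$. At step $i=1,\dots,d$, consider the cases that have been neither discarded nor chosen as pivots. Rank them by decreasing distance of $a_j$ from the span of the earlier pivots, breaking ties by index. Discard the first $m_i$ cases and choose the next as the $i$th pivot. Let $\mathcal L$ consist of the sets of $m$ discarded cases obtained from all choices of $(m_1,\dots,m_d)$. Then $|\mathcal L|\le\binom{k+m}m$.

Given $I$ with $|I|\le m$, run the procedure as follows. Let $b_i$ be the vector of the first case outside $I$ in the $i$th ranking. For $i<d$, let $m_i$ be the number of cases preceding it. Put $m_d=m-\sum_{i<d}m_i$, which is at least the number of cases preceding $b_d$. Let $J\in\mathcal L$ be the resulting set.

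The vectors $b_1,\dots,b_d$ belong to distinct cases outside $I$. Every $j\in I\setminus J$ is ranked after $b_i$ at step $i$, for each $i$.

Let $\Delta_i$ be the distance of $b_i$ from the span of $b_1,\dots,b_{i-1}$. These distances are nonincreasing; let $t$ be the number that are positive. For $j\in I\setminus J$, the ranking shows that $a_j$ lies in the span of $b_1,\dots,b_t$, say $a_j=\sum_{i\le t}c_ib_i$.

Let $e_1,\dots,e_t$ be the Gram–Schmidt basis of $b_1,\dots,b_t$. The ranking also gives $|e_i^Ta_j|\le\Delta_i$, and $|e_i^Tb_h|\le\Delta_i$ for $h>i$. Taking the inner product of $a_j$ with $e_i$ yields

$$|c_i|\le1+\sum_{h>i}|c_h|.$$

Thus $|c_i|\le2^{t-i}$ and $\sum_ic_i^2\le4^d/3$. By the Cauchy–Schwarz inequality, $(a_j^Tu)^2\le(4^d/3)\,Q_{\setminus I}(u)$.

Summing over $j\in I\setminus J$ gives (2.2) with $\epsilon=4^dm/3$. Since $(r-1)\epsilon\le1/3$, the list is $r$-adequate. Theorem 3.1 supplies the matching lower bound. □

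### Proof of Theorem 4.1

Put $z_j=(1-2y_j)x_j$. The likelihood of case $j$ is then $\{1+\exp(z_j^T\theta)\}^{-1}$.

**Upper bound.** Suppose that, for each $\theta$, the list contains a set $J$ indexing $m$ largest values of $z_j^T\theta$. Then $q_{\setminus I}(\theta)\le q_{\setminus J}(\theta)\le q_{\mathcal L}(\theta)$ whenever $|I|\le m$, so all the weights are bounded.

The list of all $m$-sets has this property and has at most $n^m$ members. For points $z_j$ in general position, so does the list of $m$-sets that can be strictly separated from the other points by a hyperplane. By [5], for fixed $k$ and $m$ there are $O(n^{\lfloor k/2\rfloor})$ such sets among $n$ points in general position in $\mathbb R^k$. Ties and degenerate configurations are covered by taking limits, because there are finitely many lists.

**Lower bound.** Choose $T\ge2$ with $2r\mu/(T-1)<r-1$, and put $n_0=\lfloor n/\mu\rfloor$. For $1\le i,j\le n_0$, define the planar vectors

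$$b_j=T^{-j}(1,-T^{-j})^T,\qquad\vartheta_i=T^i(2,T^i)^T.$$

The product $b_j^T\vartheta_i=T^{i-j}(2-T^{i-j})$ equals $1$ for $j=i$. It is nonpositive for $j<i$ and is at most $2T^{i-j}$ for $j>i$. Hence

$$\sum_{j\ne i}(b_j^T\vartheta_i)_+\le\frac2{T-1}.$$

Take $\mu$ mutually orthogonal coordinate planes in $\mathbb R^k$. In each, place $n_0$ of the vectors $z_j$ at $Bb_1,\dots,Bb_{n_0}$, where $B$ is large. Set any remaining $z_j$ to zero.

Let $I$ contain one case from each plane, and let $\theta_I$ be the sum of the corresponding vectors $\vartheta_i$, each placed in its plane. Since $t_+\le\log(1+e^t)\le t_++\log2$, the integrand in (2.1) is at least a positive multiple of $e^{h(\theta)}$, where

$$h(\theta)=(r-1)\min_{J\in\mathcal L}\sum_{j\notin J}(z_j^T\theta)_+-r\sum_{j\notin I}(z_j^T\theta)_+-\tau\|\theta\|_1.$$

If no member of $\mathcal L$ contains $I$, then

$$h(\theta_I)\ge B\Big(r-1-\frac{2r\mu}{T-1}\Big)-\tau\|\theta_I\|_1.$$

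Choose $B$ so that the right side is positive for all $n_0^\mu$ sets $I$. The function $h$ is continuous and positively homogeneous, so it is then positive on an open cone, and (2.1) fails.

Thus each of the $n_0^\mu$ sets $I$ lies in some member of any $r$-adequate list. A member contains at most $\binom m\mu$ of them, which gives the bound. □

### Proof of Corollary 5.1

The CLT holds when $w$ and $wg$ are square integrable under the proposal; see [8], [17] and Section 6 of [7]. This is immediate for bounded $g$.

For $r>2$, the second moment of $wg$ is proportional to $\mathrm E_{p_{\setminus I}}[wg^2]$. Condition (2.1) states that $\mathrm E_{p_{\setminus I}}[w^{r-1}]$ is finite. Hölder's inequality with exponents $r-1$ and $(r-1)/(r-2)$ then gives the result.

The converse is the classical fact that an i.i.d. average obeys a CLT at rate $M^{1/2}$ only if its summands have finite variance. □
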